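# Why Do Extra Hidden Layers Preserve Expressive Power? A Proof by the Chain Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded function that can be approximated by fully connected neural networks can still be approximated after more hidden layers are attached, even layers of width one. Guan proved this and used it to construct global optima of any depth that fail away from the training data. Existing proofs follow the approximation error from one new layer to the next. Is that necessary? In this note we 1) prove the theorem by differentiating the whole block of new layers at one point, so that no intermediate value or error is estimated, and 2) recover Guan's overfitting examples in all dimensions at once. The proof covers ReLU-like and smooth activation functions together, and needs only a nonzero derivative at one point.

## 1 Introduction

Approximation results for neural networks are usually proved with one or two hidden layers, while the networks used in practice are deeper. The same holds for explicit examples of overfitting. Both kinds of result extend to any depth once layers can be attached with little change in the output. This is the main theorem of Guan [2, Theorem 2.1], and our purpose is to simplify its proof.

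A network with activation function $a:\mathbb R\to\mathbb R$ and $K$ hidden layers is a function
$$
f_K=T_K\circ a\circ T_{K-1}\circ\cdots\circ a\circ T_0:\ \mathbb R^d\to\mathbb R,
$$
where the maps $T_i$ are affine and $a$ acts on each coordinate. Approximation means uniform approximation on a set $\Omega\subseteq\mathbb R^d$, which need not be bounded. Other notions are covered in Remark 2.2. For a finite set $\Xi$ of training inputs with labels $y_{\mathbf z}$, the cost functions are
$$
C_{mae}=\frac1{|\Xi|}\sum_{\mathbf z\in\Xi}\big|y_{\mathbf z}-f_K(\mathbf z)\big|,
\qquad
C_{mse}=\frac1{|\Xi|}\sum_{\mathbf z\in\Xi}\big(y_{\mathbf z}-f_K(\mathbf z)\big)^2 .
$$
A network that fits every label is a global optimum of both.

Section 2 contains the complete proof of the theorem. Sections 3, 4 and 5 apply it to overfitting networks with ReLU, Parametric ReLU and Sigmoid activation functions. Section 6 concludes.

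## 2 A Chain Rule Argument to Carry Approximation to Any Depth

The standard way to deepen a network is to let the new layers imitate the identity. The proofs we know take two steps:

1. One rescaled neuron approximates the identity on a bounded interval.
2. Several such approximations are composed. For this, the intermediate values must be kept bounded and the errors added up.

The shortest form of step 1 that we know is that of Petersen and Zech [8, Chapter 3], which uses only the definition of the derivative. Kidger and Lyons [3, Lemma 4.1] use the mean value theorem, and handle step 2 by composing uniformly convergent sequences. Petersen, Raslan and Voigtlaender [7, Appendix B] divide the tolerance among the layers. Guan [2] expands every layer to second order, bounds a nonlinear recurrence, and treats ReLU-like functions separately. More recently, Stier [9, proof of Theorem 2] bounds the carried error by induction over the layers.

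The proof below has no step 2. It applies the argument of step 1 once, to all the new layers together. The network is the one used in [2] and [7]. The closest earlier work is [7], which also uses the chain rule to record the derivative at the origin as an additional property of that network. Our observation is that this property already implies the approximation.

**Theorem 2.1.** *Suppose that $a$ has a nonzero derivative at some point $c$. If a bounded function $f:\Omega\to\mathbb R$ can be approximated by networks with $K\ge1$ hidden layers, then it can still be approximated after attaching any number $M\ge1$ of hidden layers, of any widths $\ge1$.*

*Proof.* Take an approximation $f_K$ of $f$. Since $f$ is bounded, $|f_K|\le B$ on $\Omega$ for some $B$. For $\epsilon>0$, define
$$
s(t)=\frac{a(c+t)-a(c)}{a'(c)},\qquad
S=\underbrace{s\circ\cdots\circ s}_{M},\qquad
f_{K+M}=\frac{S(\epsilon f_K)}{\epsilon}. \tag{2.1}
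$$
Each $s$ is one neuron between two affine maps, and adjacent affine maps merge. So $f_{K+M}$ is a network with $M$ more hidden layers. Any further neurons in these layers get outgoing weights zero.

Since $s(0)=0$ and $s'(0)=1$, the chain rule gives $S(0)=0$ and $S'(0)=1$. That is, for every $\eta>0$ there is $\delta>0$ such that $|S(t)-t|\le\eta|t|$ for $|t|\le\delta$. Choose $\epsilon$ with $\epsilon B\le\delta$, put $t=\epsilon f_K(\mathbf x)$, and divide by $\epsilon$:
$$
|f_{K+M}-f_K|\le\eta\,|f_K|\le\eta B\quad\text{on }\Omega. \tag{2.2}
$$
As $\eta$ is arbitrary, the theorem follows. ∎

The hypothesis covers both classes of activation functions in [2]. A ReLU-like function, meaning $a(t)=t$ for $t\ge0$, has $a'(1)=1$. A $C^2$ function has $a'(c)\neq0$ somewhere unless it is constant, and in that case every network is constant and the output bias suffices. No bound on $a''$ is needed, nor even continuity of $a$ away from $c$.

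**Remark 2.1.** The proof in [2] gives two facts beyond the statement of the theorem. Both can be read off from (2.1) when $\epsilon B\le1$.

(a) If $a$ is ReLU-like, take $c=1$. Then $s$, and hence $S$, is the identity on $[-1,1]$. So $f_{K+M}=f_K$ on $\Omega$.

(b) If $a$ is $C^2$, then so is $S$. Taylor's formula for $S$ at $0$ gives
$$
|f_{K+M}-f_K|\le C\epsilon,\qquad C=\tfrac12B^2\max_{|t|\le1}|S''(t)|.
$$

**Remark 2.2.** The only property of $f_K$ used in (2.2) is boundedness. This is also assumed in the proof in [2], and it is automatic when $a$ is continuous and $\Omega$ is bounded. For bounded approximants, the theorem therefore also holds for pointwise convergence, and in $L^p(\mu)$ for every finite measure $\mu$. The first inequality in (2.2) covers infinite measures too, when $f_K\in L^p(\mu)$.

## 3 Failing Global Optima with ReLU Activation Functions

Global optima that generalize badly were constructed by Mücke and Steinwart [5] and by Lin, Wang and Zhou [4, Proposition 1]. In Guan's classification examples, the number of neurons can be far smaller than the number of training points. The spike functions in this section and the next are those of [2]. Writing them in terms of a distance lets one proof cover all the cases.

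Let $G=\{0,h,\dots,(N-1)h\}$, where $h>0$. A *block* is a product of $d$ nonempty subsets of $G$. Suppose that $\Xi$ is a disjoint union of blocks
$$
A_k=A_{k1}\times\cdots\times A_{kd},\qquad k=1,\dots,m,
$$
and that all points of $A_k$ have the same label $y_k$. The training sets of the examples in [2] have this form:

- For function approximation, the blocks are the $m=N^d$ single points of $G^d$.
- For binary classification, $m=2$, and $G^d$ is divided according to whether $x_1<1/2$.
- For image classification, $m=2$, with blocks $(G\cap[0,\frac12))^9$ and $(G\cap[\frac12,1])^9$.

From now on, networks have $2+M$ hidden layers, with $M\ge0$. The first two have widths $H_1$ and $H_2$, and the others have any widths $\ge1$. We write $\operatorname{dis}$ for Euclidean distance and $t_+=\max(t,0)$. The weights depend on the radius $\rho$ below, as they do in the constructions of [2].

**Proposition 3.1.** *Let $a(t)=t_+$, $H_1\ge2dN$ and $H_2\ge m$. For every $\rho>0$, there is a network with zero cost that vanishes whenever $\operatorname{dis}(\mathbf x,\Xi)\ge\rho$. If all blocks are single points, then $H_1\ge d(N+1)$ suffices.*

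*Proof.* Take $0<\delta\le\min(\rho,h)$, and define
$$
D_k(\mathbf x)=\sum_{j=1}^d\operatorname{dis}(x_j,A_{kj}),\qquad
f_2(\mathbf x)=\sum_{k=1}^m y_k\Big(1-\frac{D_k(\mathbf x)}{\delta}\Big)_+. \tag{3.1}
$$
The function $D_k$ is the $\ell^1$ distance to $A_k$. It is zero on $A_k$. It is at least $\delta$ on the other blocks and wherever $\operatorname{dis}(\mathbf x,\Xi)\ge\rho$. So $f_2$ has the required values.

It remains to count neurons. The function $\operatorname{dis}(t,A_{kj})$ is continuous and piecewise linear. Its corners lie in the set $P$ of the $2N-1$ multiples of $h/2$ in $[0,(N-1)h]$; if all blocks are single points, we take $P=G$ instead. Remove the corners by subtracting multiples of $|t-p|$, $p\in P$. The remainder is affine and has opposite slopes at $\pm\infty$, so it is constant. Moreover,
$$
|t-p|=2(t-p)_+-t_++(-t)_++p. \tag{3.2}
$$
Since $0\in P$, every $D_k$ is an affine combination of the same $d(|P|+1)$ neurons $(x_j-p)_+$ and $(-x_j)_+$. Formula (3.1) then uses $m$ neurons in the second layer. As $f_2$ is bounded on $\mathbb R^d$, Remark 2.1(a) attaches the remaining layers without changing it. ∎

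**Remark 3.1.** The first-layer widths in [2] are $d(2N+1)$ and $d(N+2)$, and the second-layer widths are the same as here. The support of (3.1) lies in at most $N^d$ cubes of side $2\delta$, so its volume is at most $(2N\delta)^d$. In the image example, $\rho=1/255$ gives output zero on every image outside the training set.

## 4 Failing Global Optima with Parametric ReLU Activation Functions

Let $\sigma(t)=t$ for $t\ge0$ and $\sigma(t)=\alpha t$ for $t<0$, where $\alpha\ne1$.

**Proposition 4.1.** *Proposition 3.1 holds for the activation function $\sigma$, provided that $H_2\ge2m$.*

*Proof.* We build the same function (3.1). Checking each linear piece gives
$$
\begin{aligned}
(1-\alpha)|t-p|&=2\sigma(t-p)-\sigma(t)+\sigma(-t)+(1+\alpha)p &&(t\in\mathbb R),\\
(1-\alpha)(1-u)_+&=\sigma(u-1)-\sigma(u)+1 &&(u\ge0).
\end{aligned}
$$
The first identity replaces (3.2) and uses the same number of neurons. The second, with $u=D_k/\delta$, uses two second-layer neurons per block. Remark 2.1(a) supplies the remaining layers. ∎

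## 5 Failing Near-Optima with Sigmoid Activation Functions

Now let $\sigma(t)=1/(1+e^{-t})$ and $\Xi=G^d$, with arbitrary labels $y_{\mathbf z}$. We use the classical two-layer approximation of the indicator of a cube; see Chui, Li and Mhaskar [1] and Nielsen [6, Chapter 4]. The widths are those of [2].

**Proposition 5.1.** *Let $H_1\ge2dN$ and $H_2\ge N^d$. For every $\rho>0$, there is a Sigmoid network with cost less than $\rho$ whose absolute value is less than $\rho$ whenever $\operatorname{dis}(\mathbf x,\Xi)\ge\rho$.*

*Proof.* Let $\delta=\min(h,\rho/d)$. For $L>0$, define
$$
D_{\mathbf z}(\mathbf x)=\sum_{j=1}^d\Big[\sigma\big(L(x_j-z_j-\delta)\big)+\sigma\big(L(z_j-x_j-\delta)\big)\Big],
\qquad
f_2=\sum_{\mathbf z\in\Xi}y_{\mathbf z}\,\sigma\big(L(\tfrac14-D_{\mathbf z})\big).
$$
This network has $2dN$ neurons in the first layer and $N^d$ in the second.

Let $L\to\infty$. Then $D_{\mathbf z}(\mathbf z)=2d\,\sigma(-L\delta)\to0$, so the second-layer neuron indexed by $\mathbf z$ tends to $1$ at $\mathbf z$. If $|x_j-z_j|\ge\delta$ for some $j$, then $D_{\mathbf z}(\mathbf x)\ge\sigma(0)=\frac12$, and that neuron is at most $\sigma(-L/4)\to0$. This applies to every other training point and to every $\mathbf x$ with $\operatorname{dis}(\mathbf x,\Xi)\ge\rho$.

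Hence $f_2$ tends to the labels on $\Xi$, and tends to $0$ uniformly on $\{\operatorname{dis}(\mathbf x,\Xi)\ge\rho\}$. Fix $L$ so that the cost and the supremum of $|f_2|$ on this set are below $\rho/2$. Since $f_2$ is bounded, (2.2) with small $\eta$ attaches the remaining layers and keeps both below $\rho$. ∎

## 6 Conclusions

The extension to any depth follows from one fact: maps that fix $0$ and have derivative $1$ there are closed under composition. The construction was known and the earlier proofs were elementary. What this argument removes is their control of values and errors from layer to layer. The same formula gives the exact ReLU-like case and the $O(\epsilon)$ estimate, and it carries the overfitting examples of [2] to any depth. Applied to each coordinate, it also covers functions with values in $\mathbb R^V$, using $V$ neurons in each new layer.
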